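# The Complexity of Dense Segmentation Problems

Claude

*Autonomous unpublished manuscript*

Kleinberg, Papadimitriou and Raghavan gave an approximation scheme for dense instances of CATALOG SEGMENTATION. With $n$ customers, $d$ items and $k$ catalogs of size $r$, it takes time $(n+d)^{O(k\log k)}$ for fixed density $\epsilon$ and error $\delta$. We reduce the time to $d\,(2d/r)^{O(k\log k/(\epsilon\delta^2))}$, independent of $n$. We also show that the dependence on $k$, $\epsilon$, $\delta$ and $d/r$ is nearly optimal, in all four simultaneously, unless 3SAT has randomized algorithms running in time $2^{N^{1-\Omega(1)}}$. When $r=\Omega(d)$ and $k$ is unbounded, the polynomial-time approximation threshold for dense instances is exactly $1-1/e$. For HYPERCUBE SEGMENTATION with unbounded $k$, we obtain a polynomial-time $0.852$-approximation.

## 1. INTRODUCTION

A retailer knows which of its items each customer likes. It can print only a few catalogs, and each customer will receive one of them. Kleinberg et al. [2004] formalized its task as follows.

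CATALOG SEGMENTATION. There are $n$ customers and $d$ items. A *catalog* is a set $X$ of $r$ items, and $u_i(X)$ is the fraction of $X$ that customer $i$ likes. Find a collection $\mathcal X$ of at most $k$ catalogs maximizing
$$\operatorname{val}(\mathcal X)=\frac1n\sum_{i=1}^n\max_{X\in\mathcal X}u_i(X).$$

Equivalently, one partitions the customers into $k$ *segments* and gives each segment its $r$ most popular items. We assume $k\ge2$, write $V$ for the optimum, and put $R=d/r$. An instance is *$\epsilon$-dense* if every customer likes at least $\epsilon d$ items. A random catalog shows that $V\ge\epsilon$ in this case.

### Earlier Work

Theorem 2.2 of Kleinberg et al. [2004] gives a $(1-\delta)$-approximation on dense instances, by trying all partitions of a logarithmic sample of customers. Its time is stated as $O((n+d)^{O(k\log k)}/(\epsilon\delta))$. The sample size, and hence the constant in the exponent, depends on $\epsilon$ and $\delta$. The algorithm is polynomial for constant $k$ and constant density. Later work on two catalogs includes constant-factor algorithms for $d\le 2r$ [Dodis et al. 1999] and evidence that general instances have no approximation scheme [Saket 2010].

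For HYPERCUBE SEGMENTATION, defined in Section 3, Kleinberg et al. obtain ratio $0.828$ in time exponential in $k$, and $0.63$ in time polynomial in $k$. Alon and Sudakov [1999] gave a linear-time approximation scheme for fixed $k$. Seppänen [2005] showed that choosing policies among the customers cannot give a ratio above $5/6$.

Sampling and enumeration is a standard method for dense partition problems [Goldreich et al. 1998; Alon and Sudakov 1999]. We organize it around a list of candidates, as is done for $k$-means [Bhattacharya et al. 2018]. Karthik and Minzer [2026] prove a running-time lower bound for $k$-means under the kind of hypothesis we use.

### Overview of the Results

In Section 2 we give a $(1-\delta)$-approximation, for all instances with $V\ge\epsilon$, in time
$$d\cdot2^{O(H)},\qquad H=\frac{k\log k\,\log(2R)}{\epsilon\delta^2}.$$
Thus the base $n+d$ is replaced by $2d/r$. Suppose $r=\Omega(d)$ and $k,\delta$ are fixed. Then the time is $O(d)$ at constant density, and it stays polynomial down to density $1/\log(n+d)$.

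We also remove a factor $k$ from the exponent, at the price of either the ratio $1-1/e-\delta$ or $O(k\log(2/\delta))$ catalogs. For dense instances with $r=\Omega(d)$, this gives polynomial time for every $k$. We prove that the ratio $1-1/e$ is optimal for this class.

In Section 3 we approximate HYPERCUBE SEGMENTATION within $0.852$ in polynomial time, for every $k$.

In Section 4 we embed a gap version of 3SAT with $\Omega(H)$ clauses into a dense instance, whenever $k\ge3$, $R$ is large and at least $k$, and $\epsilon,\delta$ are small. This reduction is unconditional. Under a weak form of the exponential time hypothesis, we conclude that $H$ cannot be replaced by $H^{1-\beta}$, nor the density $1/\log n$ by $1/\log^{1+\beta}n$, for any $\beta>0$.

## 2. THE CATALOG SEGMENTATION PROBLEM

We assume that drawing a random customer and testing whether a customer likes an item take unit time.

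### 2.1 A Short List of Catalogs

We first ask how many customers are needed to learn one catalog. A union bound over the items would cost $\log d$. Only the average error over the selected items matters, and this costs $\log R$. The proof uses a familiar exponential-moment bound on selection bias (compare Russo and Zou [2016]). For a set $S$ of customers, let $u_S(X)$ be the average of $u_i(X)$ over $i\in S$.

LEMMA 2.1. *Draw $t$ customers independently and uniformly from $S$, and let $B$ consist of $r$ most popular items in the sample. For $0<\lambda\le1$,*
$$E\,u_S(B)\ge\Big(1-\frac\lambda2\Big)\max_Xu_S(X)-\frac{\ln R}{\lambda t}.$$

PROOF. Let $p_x$ be the fraction of $S$ that likes item $x$, and let $Z_x$ be the number of sampled customers who like it. Put $z_x=\lambda Z_x-(e^\lambda-1)tp_x$. Since $Z_x$ is binomial, $Ee^{z_x}\le1$. By Jensen's inequality,
$$\exp\Big(E\,\frac1r\sum_{x\in B}z_x\Big)\le E\,\frac1r\sum_{x=1}^de^{z_x}\le R.$$
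On the sample, $B$ does at least as well as any fixed catalog $X$, so $E\frac1r\sum_{x\in B}Z_x\ge t\,u_S(X)$. Therefore
$$(e^\lambda-1)\,t\,E\,u_S(B)\ge\lambda t\,u_S(X)-\ln R.$$
Now use $\lambda/(e^\lambda-1)\ge1-\lambda/2$ and $e^\lambda-1\ge\lambda$. ∎

LIST ALGORITHM: Let $D=\lceil10^4\ln(2R)/(\epsilon\delta^2)\rceil$. For each $t=1,\dots,D$, draw $\lceil(ek)^D\ln(10k)\rceil$ independent, uniformly random $t$-tuples of customers. For each tuple, add its $r$ most popular items, as a catalog, to a list $\mathcal L$.

The list has length $k^{O(D)}$. With linear-time selection it is built in time $d\,k^{O(D)}$.

LEMMA 2.2. *If $V\ge\epsilon$, then with probability at least $4/5$, some collection of at most $k$ catalogs in $\mathcal L$ has value at least $(1-\delta/4)V$.*

PROOF. Let $S_1,\dots,S_k$ be an optimal partition. Put $w_j=|S_j|/n$ and $v_j=\max_Xu_{S_j}(X)$, so that $V=\sum_jw_jv_j$. Call $S_j$ *big* if $w_j\ge1/(kD)$, and in that case let $t_j=\min(D,\lfloor kDw_j\rfloor)$. Then
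$$w_j^{t_j}\ge\Big(\frac{t_j}{kD}\Big)^{t_j}\ge(ek)^{-D},\qquad\frac{w_j}{t_j}\le\frac{w_j}D+\frac2{kD}.$$
By the first inequality, with probability at least $9/10$ every big $S_j$ contains one of the sampled $t_j$-tuples entirely. Condition on this event, and on the segment containing each sampled customer. The first such tuple for $S_j$ is then uniform on $S_j^{t_j}$. Let $B_j$ be its catalog.

These catalogs have value at least $V-Y$, where
$$Y=\sum_{j\text{ big}}w_j\big(v_j-u_{S_j}(B_j)\big)+\sum_{j\text{ not big}}w_j\ \ge 0.$$
Lemma 2.1 with $\lambda=\delta/40$ gives
$$EY\le\frac{\lambda V}2+\frac{3\ln R}{\lambda D}+\frac1D\le\frac{\delta V}{40}.$$
By Markov's inequality, $Y\le\delta V/4$ with conditional probability at least $9/10$. ∎

### 2.2 Choosing from the List

The function $\operatorname{val}$, with $\operatorname{val}(\emptyset)=0$, is monotone and submodular. For such a function, a greedy step closes at least a $1/k$ fraction of the gap between the current value and the best value of $k$ elements [Nemhauser et al. 1978]. Kleinberg et al. note that an exact greedy step over all catalogs is NP-hard. Over $\mathcal L$ it is a simple scan.

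THEOREM 2.3. *Let $0<\epsilon,\delta<1$. On instances with $V\ge\epsilon$, and in particular on $\epsilon$-dense instances, each of the following can be found with probability at least $2/3$:*

1. *$k$ catalogs of value at least $(1-\delta)V$, in time $d\,(2d/r)^{O(k\log k/(\epsilon\delta^2))}$;*
2. *$k$ catalogs of value at least $(1-1/e-\delta)V$, in time $d\,(2d/r)^{O(\log k/(\epsilon\delta^2))}$;*
3. *$k\lceil\ln(2/\delta)\rceil$ catalogs of value at least $(1-\delta)V$, in the time of (2).*

*The implied constants are absolute.*

PROOF. Build $\mathcal L$ and let $\ell=k\lceil\ln(2/\delta)\rceil$. Draw $O(\ell\log|\mathcal L|/(\epsilon\delta)^2)$ fresh customers, a number polynomial in $k$ and $D$. Let $\operatorname{val}'$ be the objective on this sample. By Hoeffding's inequality and a union bound, with probability at least $9/10$ we have $|\operatorname{val}'-\operatorname{val}|\le\epsilon\delta/8$ on all collections of at most $\ell$ members of $\mathcal L$.

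Assume this event and the event of Lemma 2.2. The best $k$ members of $\mathcal L$ then have $\operatorname{val}'\ge(1-3\delta/8)V$. Exhaustive search takes time $d\,k^{O(kD)}$ and returns a collection of true value at least $(1-\delta/2)V$. This proves (1).

Alternatively, $j\le\ell$ greedy steps on $\operatorname{val}'$ take time $d\,k^{O(D)}$ and give true value at least $(1-e^{-j/k}-\delta/2)V$. Taking $j=k$ and $j=\ell$ proves (2) and (3). ∎

To reduce the failure probability to $\beta$, repeat the algorithm with error $\delta/2$ and choose the winner on a fresh sample. This costs a factor polylogarithmic in $1/\beta$.

### 2.3 The Ratio for Unbounded $k$

For constant $R$, $\epsilon$ and $\delta$, part (2) takes time $d\,k^{O(1)}$. Its ratio cannot be improved.

THEOREM 2.4. *For every $\delta>0$ there is a constant $R$ such that it is NP-hard to approximate $V$ within $1-1/e+\delta$ on $(1/R)$-dense instances with $d=Rr$.*

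PROOF. For each $\xi\in(0,1)$, it is NP-hard to distinguish set systems in which $k$ sets cover the universe from those in which no $k$ sets cover more than a $1-1/e+\xi$ fraction [Feige 1998, Section 5]. In that construction, set sizes and element frequencies are bounded in terms of $\xi$. We can therefore color the sets with a constant number $Q$ of colors, so that sets of one color are disjoint.

Let $w=\lceil3Q/\xi\rceil$, and let $P\ge w^2/\xi$ be prime. Label the sets by distinct vectors in $\mathbb F_P^m$, with $m\ge1$ as small as possible. An item is a triple consisting of a color, a vector $a\in\mathbb F_P^m$ and a scalar $c\in\mathbb F_P$. It *selects* the sets of its color whose label $z$ satisfies $a\cdot z=c$. The customers are the elements of the universe, and an item is liked by the members of the sets it selects.

Put $r=P^m$, so that $R=QP$. Each set is selected by exactly $r$ items. Every element lies in some set, so the instance is $(1/R)$-dense. If $k$ sets cover the universe, then $V=1$.

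For the other case, fix a catalog $X$ and let $\mu_A$ be the fraction of its items that select the set $A$. Two sets are both selected by at most $r/P$ items. Since $x\le1+\binom x2$ for integers $x\ge0$, any $w$ or fewer sets satisfy
$$\sum_A\mu_A\le1+w^2/P\le1+\xi.$$
Call $A$ *heavy* if $\mu_A>\xi/Q$. It follows that there are fewer than $w$ heavy sets, and that their $\mu_A$ sum to at most $1+\xi$. A customer lies in at most $Q$ sets, so
$$u_i(X)\le\xi+\sum_{\text{heavy }A\ni i}\mu_A.$$

Given $k$ catalogs, choose at most one heavy set for each, taking $A$ with probability $\mu_A/(1+\xi)$. The utility of customer $i$ is at most $\xi+(1+\xi)\Pr[i\text{ is covered}]$. Hence $V\le\xi+(1+\xi)(1-1/e+\xi)$, and it suffices to take $\xi$ small. ∎

## 3. THE HYPERCUBE SEGMENTATION PROBLEM

Here the customers and the $k$ policies are vertices of $\{0,1\}^r$. The utility of a policy to a customer is the fraction of positions in which they agree.

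Make an item for each pair (position, bit), liked by the customers who have that bit in that position. This gives a $\frac12$-dense catalog instance with $R=2$. In any multiset of customers, the majority bits form a set of $r$ most popular items. So the two problems have the same optimum, and ties can be broken so that $\mathcal L$ consists of vertices. The list has length $k^{O(1/\delta^2)}$.

Let $v$ be the best value of $k$ list members. The greedy algorithm does well when $v$ is near $1/2$, and a $k$-median algorithm does well when $v$ is near $1$. We run both.

THEOREM 3.1. *Suppose metric $k$-median with specified candidate centers has a randomized polynomial-time $\kappa$-approximation. For every fixed $\delta>0$,* HYPERCUBE SEGMENTATION *with $k$ part of the input has a randomized polynomial-time approximation of ratio*
$$1-\frac{\kappa-1}{2e(\kappa-1)+1}-\delta.$$

PROOF. If $k\le1/\delta$, use Theorem 2.3(1). Otherwise, build $\mathcal L$ and add two antipodal vertices to it. This pair has value at least $1/2$. So with probability at least $4/5$ we have $v\ge\max(1/2,(1-\delta/4)V)$.

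Start from the antipodal pair and take $k-2$ greedy steps. The resulting value $v_1$ satisfies
$$v_1\ge v-(1-1/k)^{k-2}\,(v-\tfrac12)\ge(1-1/e)\,v+\frac1{2e}-O(\delta).$$
Next, run the $k$-median algorithm with candidates $\mathcal L$ and normalized Hamming distance. Its value $v_2$ satisfies $1-v_2\le\kappa(1-v)$.

Average the two bounds with weights $2e(\kappa-1)$ and $1$. The constant terms cancel, leaving
$$\max(v_1,v_2)\ge\frac{2e(\kappa-1)+2-\kappa}{2e(\kappa-1)+1}\,v-O(\delta).$$
Since $V\ge1/2$, rescaling $\delta$ completes the proof. ∎

Cohen-Addad et al. [2025] achieve every fixed $\kappa>2$, which gives ratio $0.844$. The recent preprint [OpenAI 2026] achieves every fixed $\kappa>1+2/e$. This gives every ratio below $1-2/(5e)$, and in particular $0.852$.

## 4. LOWER BOUNDS ON THE RUNNING TIME

We use the randomized form of a hypothesis that is weaker than the exponential time hypothesis. See [MIT Hardness Group et al. 2026] for a discussion of hypotheses of this kind.

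WEAK ETH: For no $\beta>0$ can 3SAT on formulas of size $N$ be decided in randomized time $2^{O(N^{1-\beta})}$.

A *gap formula* is a 3CNF formula in which each variable occurs in at most $\Delta$ clauses. It is promised that either the formula is satisfiable (*yes*), or every assignment violates at least a $\gamma_0$ fraction of the clauses (*no*). For suitable constants $\Delta$ and $\gamma_0>0$, 3SAT reduces to this problem in polynomial time, with size growing by a polylogarithmic factor [Dinur 2007; Papadimitriou and Yannakakis 1991]. From now on, $N$ is the number of clauses of a gap formula.

We first pass to an exact cover problem. We then make each item a random union of covering sets. The popularity of items within a segment varies most when the segment consists of whole covering sets. A larger variance makes the segment's most popular items more valuable.

### 4.1 Exact Covers with Three Colors

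LEMMA 4.1. *There are constants $b_0\ge2$ and $\gamma_1\in(0,1)$ with the following property. Given a gap formula and an integer $\nu\ge19N$, one can construct, in time polynomial in $\nu$, a universe of size $b_0\nu$ and at most $3\nu$ subsets of size $b_0$, called tiles. The tiles have three colors, and tiles of one color are disjoint. In the yes case, $\nu$ tiles partition the universe. In the no case, every family of disjoint tiles has at most $(1-\gamma_1)\nu$ members.*

PROOF. A clause $\ell_1\vee\ell_2\vee\ell_3$ holds if and only if new variables $y_1,\dots,y_4$ can be set so that each of the triples
$$(\neg\ell_1,\neg y_1,y_2),\qquad(y_2,\ell_2,\neg y_3),\qquad(\neg y_3,y_4,\neg\ell_3)$$
has exactly one true literal. This is the standard one-in-three gadget, with signs chosen so that each triple has both a positive and a negative literal.

The tiles are grouped into *nodes* of three kinds.

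- A variable has a tile *true* of color 1 and a tile *false* of color 2.
- A triple $C$ has a tile $(C,\ell)$ for each of its literals. These three tiles get distinct colors, with $(C,\ell)$ colored differently from the variable tile that makes $\ell$ false. This is possible because the three forbidden colors are not all equal.
- An occurrence of $\ell$ in $C$ has tiles *on* and *off*. The tile *on* has the color of $(C,\ell)$. The tile *off* differs in color from *on* and from the variable tile that makes $\ell$ true.

To *tie* a tile $A$ to a tile $A'$ of another node, create two elements. Put the first in $A$ and in all tiles of the second node except $A'$. Put the second in all remaining tiles of the two nodes. If one tile is chosen from each of the two nodes, they are disjoint precisely when both or neither of $A,A'$ are chosen. In that case they cover both elements.

Tie each *on* tile to $(C,\ell)$ and to the variable tile that makes $\ell$ true. Each tie adds one element to every tile of its two nodes. Finally, give each node one or more private elements, common to all its tiles, so that all tiles have the same constant size $b_0$. The tiles containing any given element have distinct colors. There are $\nu_0\le19N$ nodes and $b_0\nu_0$ elements.

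A satisfying assignment gives an exact cover. Conversely, a disjoint family uses at most one tile per node and defines a partial assignment. A clause is satisfied if the nodes of its triples, their occurrences and their variables are all represented. A node is relevant to at most $\Delta$ clauses, so in the no case at least $\gamma_0N/\Delta$ nodes are unrepresented.

To reach size $\nu$, take $\lfloor\nu/\nu_0\rfloor$ disjoint copies and add fewer than $\nu/2$ isolated tiles. ∎

Fix a constant $\eta\le\gamma_1/(40b_0)$ with $1/\eta$ an integer. The next lemma merges tiles into larger blocks, which accounts for the factor $\log k$ in $H$. A similar factor appears in the VC dimension of $k$-fold unions [Eisenstat and Angluin 2007].

LEMMA 4.2. *There is a constant $K$ such that, for all $k\ge3$ and $R\ge K$, there is an integer $b=\Theta(\log\min(k,R))$ with the following property. Given a gap formula and an integer $T$ with $n:=kbT\ge KN$, one can construct, in time polynomial in $n$, partitions $P_1,\dots,P_Q$ of $n$ customers into blocks of size $b$ or $1$, with $Q\le R^\eta$, such that:*

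1. *In the yes case there are at least $(1-3\eta)k$ disjoint sets, called bundles, each a union of $T$ blocks of size $b$ from a single partition.*
2. *In the no case, for every partition $S_1,\dots,S_k$ of the customers and all indices $\tau_1,\dots,\tau_k$,*
$$\sum_{j=1}^k\sum_{B\in P_{\tau_j}}|B\cap S_j|^2\le(1-40\eta)\,bn.$$

PROOF. Let $k_1$ be a sufficiently large constant, and take $K\ge\max(k_1^{1/\eta},19b_0k_1)$. Each block of size $b=sb_0$ will be a union of $s$ tiles. In each partition, the customers outside these blocks are singletons.

Suppose $k<k_1$. Set $s=1$ and $Q=k$. Take $k$ copies of the system of Lemma 4.1 with $\nu=T$, and put the tiles of color $c$ in copy $j$ into partition $c+j$ modulo $k$. In the yes case, use the same exact cover in every copy. Each partition receives exactly $T$ of the chosen tiles, which gives $k$ bundles.

Suppose $k\ge k_1$. Set
$$s=\lfloor(\eta^2/6)\log_2\min(k,R)\rfloor\ge1,\qquad g=3s/\eta,$$
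and apply Lemma 4.1 with $\nu=ksT$. Divide the tiles of each color into ordered groups of $g$, leaving fewer than $g$ over. For each color and each $s$-subset of $\{1,\dots,g\}$, form a partition whose blocks are the unions of the tiles at those positions, one block per group. For large $k_1$,
$$Q\le3\cdot2^g\le3\min(k,R)^{\eta/2}\le\min(\eta k,R^\eta).$$

In the yes case, assemble the tiles of the exact cover into blocks, $s$ at a time within each group. This wastes at most $(3\nu/g)s+3g\le2\eta\nu$ tiles, so it yields at least $(1-2\eta)kT$ disjoint blocks. Forming bundles wastes fewer than $T$ blocks per partition. Since $Q\le\eta k$, this proves (1).

The proof of (2) is the same in both cases. By Cauchy–Schwarz, a block $B$ made of tiles $A$ satisfies
$$|B\cap S|^2\le s\sum_A|A\cap S|^2\le s\sum_A\big((b_0-1)|A\cap S|+b_0\mathbf 1[A\subseteq S]\big).$$
A singleton $B$ satisfies $|B\cap S|^2\le s(b_0-1)|B\cap S|$. The tiles counted by the indicators, over all $j$, are pairwise disjoint. In the no case they cover at most $(1-\gamma_1)n$ customers. The whole sum is therefore at most $sn(b_0-\gamma_1)\le(1-40\eta)bn$. ∎

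### 4.2 From Exact Covers to Catalogs

THEOREM 4.3. *There are positive constants $a,\delta_0,R_0$ with the following property. Let $k\ge3$ and $R\ge R_0$ be integers, let $\epsilon\le1/8$ and $\delta\le\delta_0$, and put*
$$H'=\frac{k\,\log\min(k,R)\,\log R}{\epsilon\delta^2}.$$
*A gap formula with $N\le aH'$ clauses can be transformed, in randomized time polynomial in $H'$ and $R$, into a threshold $\theta$ and an instance with $k$ catalogs, $n=\Theta(H')$ and $d=Rr$. With probability at least $0.99$, the instance is $\epsilon$-dense and satisfies $(1-\delta)V>\theta$ in the yes case and $V\le\theta$ in the no case.*

PROOF. Let $\delta_0=\eta^2$, and choose an integer $R_0\ge K$ with $\ln R_0\ge\eta^{-3}$. Put
$$L=\ln R,\qquad p=2\epsilon,\qquad\sigma^2=p(1-p),\qquad\lambda=\delta/\eta\le\eta.$$
Choose an integer $T$ with
$$2L\le\lambda^2\sigma^2T\le2(1+\eta)L.\tag{1}$$
Then $n=kbT=\Theta(H')$, so Lemma 4.2 applies if $a$ is small. Write $G=\lambda\sigma^2n$. We have $1/\eta\le G\le pn$.

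*The items.* Generate a random set $Y$ of customers by choosing one of the $Q$ partitions uniformly, and including each of its blocks independently with probability $p$. For a set $S$ of customers, define
$$F(S)=\sum_{t=1}^n\min\big(1,\ R\Pr[\,|Y\cap S|\ge t\,]\big).$$
This is the conditional mean of $|Y\cap S|$ on an event of probability $1/R$ where it is largest, with ties broken at random. In particular $F(S)\ge p|S|$.

Let $r=Rn^5$ and $d=Rr$. Draw $d$ independent copies of $Y$, and let each be the set of customers who like one item. By Hoeffding's inequality, except with probability $2n2^ne^{-2n}<0.01$, every probability $\Pr[|Y\cap S|\ge t]$ is within $1/(Rn^2)$ of the corresponding frequency among the items. Assume this holds.

Taking $S$ to be a singleton shows that the instance is $\epsilon$-dense, since $n\ge1/\epsilon$. If we replace probabilities by frequencies in $F(S)$, we obtain exactly $\max_X\sum_{i\in S}u_i(X)$, and the value changes by at most $1/n$. Hence
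$$\Big|\,nV-\max_{S_1,\dots,S_k}\sum_jF(S_j)\Big|\le1\le\eta G,\tag{2}$$
where the maximum is over partitions of the customers.

*The no case.* A mean-zero random variable $Z\le1$ satisfies Bennett's bound $Ee^{\lambda Z}\le\exp((e^\lambda-1-\lambda)\operatorname{Var}Z)$. Also $e^\lambda-1-\lambda\le(1+\eta)\lambda^2/2$. Given the chosen partition, $(|Y\cap S|-p|S|)/b$ is a sum of independent variables of this kind, one per block. Jensen's inequality on the event defining $F$ gives
$$\begin{aligned}
\exp\Big(\frac\lambda b\big(F(S)-p|S|\big)\Big)&\le R\;E\exp\Big(\frac\lambda b\big(|Y\cap S|-p|S|\big)\Big)\\
&\le R\,\max_\tau\,\exp\Big(\frac{(1+\eta)\lambda^2\sigma^2}{2b^2}\sum_{B\in P_\tau}|B\cap S|^2\Big).
\end{aligned}$$
Take logarithms and sum over the segments. By Lemma 4.2(2),
$$\sum_jF(S_j)-pn\le\frac{kbL}\lambda+\frac{(1+\eta)(1-40\eta)}2\,G.$$
By (1), $kbL/\lambda\le G/2$. Together with (2), this yields
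$$nV\le pn+(1-18\eta)G.$$
Define $n\theta$ to be the right-hand side.

*The yes case.* Let $S$ be a bundle. With probability $1/Q$ its partition is chosen, and then $|Y\cap S|=bW$ with $W\sim\operatorname{Bin}(T,p)$. Let $q$ be the probability, under this binomial law, that
$$W\ge pT+(1-4\eta)\lambda\sigma^2T.$$

We bound $q$ by a change of measure. Put $p'=p+(1-3\eta)\lambda\sigma^2$, and let $q'$ be the probability of the same event under $\operatorname{Bin}(T,p')$. Note that $p'\le\min(1/2,2\sigma^2)$. Chebyshev's inequality and (1) give
$$1-q'\le\frac{2\sigma^2T}{(\eta\lambda\sigma^2T)^2}\le\frac1{\eta^2L}\le\eta.$$
Since $x(1-x)\ge\sigma^2$ on $[p,p']$, the relative entropy of $\operatorname{Bin}(T,p')$ with respect to $\operatorname{Bin}(T,p)$ is at most
$$\frac{T(p'-p)^2}{2\sigma^2}\le(1-3\eta)^2(1+\eta)L\le(1-4\eta)L.$$
By the data processing inequality, it is at least $q'\ln(1/q)-\ln2$. Therefore
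$$\ln(1/q)\le\frac{(1-3\eta)L}{1-\eta}\le(1-\eta)L.$$
It follows that $q/Q\ge1/R$, and so
$$F(S)\ge p|S|+(1-4\eta)\lambda\sigma^2|S|.$$

Use the bundles as segments. Each has $n/k$ customers. If any customers remain, there are fewer than $k$ bundles, and the remaining customers can form one more segment. By (2),
$$nV\ge pn+(1-3\eta)(1-4\eta)G-\eta G\ge pn+(1-8\eta)G.$$
The last expression is at most $2pn$, and $2\delta pn\le3\eta G$. Hence $(1-\delta)nV\ge pn+(1-11\eta)G>n\theta$. ∎

COROLLARY 4.4. *Assume Weak ETH and let $\beta>0$.*

1. *No randomized algorithm finds a $(1-\delta)$-approximation on $\epsilon$-dense instances in time $2^{O(H^{1-\beta})}(n+d)^{O(1)}$. This holds even if the parameters are tied together by*
$$k=\Theta(m^{x_1}),\quad\epsilon^{-1}=\Theta(m^{x_2}),\quad\delta^{-2}=\Theta(m^{x_3}),\quad\log R=\Theta(m^{x_4}),\qquad m\to\infty,$$
*for any nonnegative rationals $x_i$ with sum $1$ and $x_4<1$. A parameter with exponent zero may be any constant allowed by Theorem 4.3.*
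2. *For $k=3$ and $R=R_0$, no randomized polynomial-time algorithm finds a $(1-\delta_0)$-approximation on instances of density $1/\log^{1+\beta}n$.*

PROOF. For (1), choose $m=\Theta(N)$ so that $N\le aH'$. Then $H=O(N\log N)$, and the reduction takes time $2^{O(N^{x_4})}N^{O(1)}$. Comparing the value of the algorithm's output with $\theta$ decides gap formulas in time $2^{N^{1-\Omega(1)}}$. This contradicts Weak ETH.

For (2), take $\epsilon=\Theta(1/N)$. Replicate all customers equally until $\log^{1+\beta}n\ge1/\epsilon$. This changes neither $V$ nor the density, and the instance has size $2^{O(N^{1/(1+\beta)})}$. ∎

### 4.3 Two Segments

The quadratic dependence on $1/\delta$ is already needed for two segments in the hypercube. Like Feige [2014], who proved this case NP-hard, we reduce from MAX CUT.

THEOREM 4.5. *Assume Weak ETH and let $\beta>0$. No randomized algorithm approximates* HYPERCUBE SEGMENTATION *with $k=2$ within $1-\delta$ in time $2^{O(\delta^{-2+\beta})}$ times a polynomial in the input size. The same holds for $\frac12$-dense catalog instances with $k=R=2$.*

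PROOF. The linear-size reductions of Papadimitriou and Yannakakis [1991] turn a gap formula into a bounded-degree multigraph of size $\Theta(N)$. Its maximum cut $c$ reaches a known value in the yes case, and is smaller by $\Omega(N)$ in the no case.

Split the edges into a constant number $Q$ of matchings. Take two copies of the graph for each cyclic shift of the matching indices. This gives matchings $M_1,\dots,M_Q$ on $n=\Theta(N)$ vertices, which are the customers.

Write bits as signs. To generate a coordinate, choose $\tau$ uniformly. Give the ends of each edge of $M_\tau$ opposite random signs, and give each unmatched vertex a random sign, all independently. The sum of the signs in a set $S$ is then a sum of $m_\tau(S)$ independent signs. Here $m_\tau(S)$ counts the edges of $M_\tau$ leaving $S$ and the vertices of $S$ unmatched by $M_\tau$. The expected absolute value of this sum is $\sqrt{2m_\tau(S)/\pi}+O(1)$.

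Generate $n^4$ independent coordinates. By Hoeffding's inequality, with high probability every partition $(S,\bar S)$, with its majority policies, has total utility
$$\frac n2+\frac1{2Q}\sum_\tau\Big(\sqrt{2m_\tau(S)/\pi}+\sqrt{2m_\tau(\bar S)/\pi}\Big)+O(1).$$

Let $U=O(N)$ be the number of unmatched vertices in the original graph, summed over its $Q$ matchings. The average of the $2Q$ numbers $m_\tau(S),m_\tau(\bar S)$ is at most $2c+U$. All of them equal $2c+U$ if, for each shift, $S$ takes one side of a fixed maximum cut in the first copy and the other side in the second. By concavity,
$$nV=\frac n2+\sqrt{2(2c+U)/\pi}+O(1).$$
The yes and no cases thus differ by a factor $1-\Omega(N^{-1/2})$. An approximation with a suitable $\delta=\Theta(N^{-1/2})$ would decide the formula in time $2^{N^{1-\Omega(1)}}$. The statement for catalogs follows from the embedding in Section 3. ∎

## 5. DISCUSSION AND OPEN PROBLEMS

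The proof of Theorem 2.3 never uses the fact that all $r$-sets are feasible. It needs only a best feasible $r$-set for a given sample. It therefore also applies to the segmented versions of maximum spanning tree and maximum perfect matching with $0/1$ preferences, whenever $V\ge\epsilon$. The cost is one ordinary optimization per list entry.

Several questions remain. Weak ETH determines the best exponent only up to a factor $H^{o(1)}$, so it does not decide whether the factor $\log k$ is needed. By Theorem 4.3 with $R=k$, removing that factor would decide gap formulas in time $2^{O(N/\log N)}$. Our lower bound in terms of $\epsilon$ uses at least three catalogs, and we do not know whether two behave in the same way. Finally, we have no reason to think that $0.852$ is the threshold for the hypercube, since the last step of our algorithm uses little of the cube's geometry.
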